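# The price of discounting in sequence submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardini, Fagnani and Piacentini model several sequence selection problems by applying a discount $g$ to a submodular function $F$. They prove that greedy insertion attains a fraction $1-1/e$ of the optimum of the resulting function $F_g$. We ask how much of this loss is caused by the discount. To isolate its effect, we take $F$ to be a gross substitutes function, so that the algorithm is optimal when $g$ is constant. We characterize the functions that keep the gross substitutes property under every discount. We then show that no discount can bring the ratio down to $1-1/e$: it always exceeds $0.64$, although it can be as low as $5/6$. Finally, for the nested experiments that motivated the algorithm, we prove that the worst-case ratio is exactly $(2+\sqrt2)/4\approx0.8536$.

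**Keywords:** Sequence submodularity, Greedy algorithms, Gross substitutes, Environmental monitoring, Hypervolume

## 1. Introduction

In many selection problems, the worth of an object depends both on what it adds to the objects before it and on a factor of its own. An observation is useful if it excludes events that were still possible, and more useful if it comes early. A recommended movie is useful if it brings a new genre, and more useful if the user is likely to enjoy it.

Bernardini, Fagnani and Piacentini [1] capture this structure with one sequence function $F_g$. A submodular function $F$ measures what the objects add, and a weight $g$, which we call the *discount*, gives the individual factors. They show that appending elements greedily can perform arbitrarily badly, even for experiments whose information is nested. Inserting elements greedily restores the classical guarantee $1-1/e$.

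That guarantee is tight for a reason unrelated to sequences: with $g$ constant, the problem is already general submodular maximization. It therefore says nothing about the effect of the discount, which is the only ingredient that makes order matter. We ask the following question.

*If the greedy algorithm is optimal for $F$, how much can it lose on $F_g$?*

We study this question for gross substitutes, the class on which the greedy algorithm is optimal under arbitrary costs on the elements. We obtain three results.

- **When nothing is lost.** $F_g$ is a gross substitutes function for every $g$ exactly when $F$ satisfies a simple condition on its second differences (Theorem 1).
- **A general guarantee.** For every gross substitutes function and every discount, the ratio exceeds $0.64$, whereas $1-1/e\approx0.632$ (Theorem 2). An example has ratio $5/6$. We do not close this gap.
- **The exact loss for nested experiments.** For the family used in [1, Examples 1 and 2], the worst-case ratio is $(2+\sqrt2)/4$ (Theorem 3).

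Section 2 reviews earlier work, Section 3 states the problem, and Section 4 collects preliminary facts. The three theorems are proved in Sections 5, 6 and 7. Section 8 discusses applications and Section 9 concludes.

## 2. Related work

The bound $1-1/e$ for set functions is due to Nemhauser, Wolsey and Fisher [2]. Streeter and Golovin [3] and Alaei and Malekian [4] extended it to sequences, and Bernardini et al. [1] to the functions $F_g$.

Some functions are known to tolerate every discount. If $F$ is a matroid rank function, then $F_g$ is a weighted rank function. The greedy algorithm is then optimal [5], and the gross substitutes property holds [6]. The algorithm is also optimal when $F$ is the probability that one of several independent trials succeeds [7, 8]. Olszewski and Vohra [9] study $F_g$ net of costs and give sufficient conditions for optimality; see also [10]. Theorem 1 gives a necessary and sufficient condition when the costs are arbitrary. Its proof is related to the idea of Balkanski and Paes Leme [11] of adding gross substitutes functions with compatible second differences.

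For nested experiments, the problem turns out to be hypervolume subset selection with two objectives [12, 13]. The same objective describes college applications decided by a common score [14]. Dynamic programming solves it for a given length, but the greedy algorithm serves all lengths with one growing solution. The guarantee recorded for that algorithm is $1-1/e$, with a refinement when more than half of the points are selected [12]. Recent work still uses this bound [15].

The closest sharp results that we know give the ratio $3/4$ for greedy coverage by half-planes [16] and by intervals [17]. As in those works, our tight example uses one set that straddles two others. Bhore, Chan and Manurangsi [18] improve on $1-1/e$ by small constants for many geometric coverage problems. We know of no earlier improvement for discounted gross substitutes functions.

## 3. Problem statement

Let $\Omega$ be a finite set and let $g:\Omega\to(0,\infty)$. Let $F$ be permutation invariant, monotonic and submodular, with $F(\varnothing)=0$. We work with sequences of distinct elements, so $F$ is a set function. Repetitions can be modeled by copies of an element, and our hypotheses then refer to the enlarged set. Following [1], put

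$$F_g(S)=\sum_{k=1}^{|S|}g(S_k)\,\big[F(S_1,\dots,S_k)-F(S_1,\dots,S_{k-1})\big]. \tag{1}$$

The best arrangement of a given set lists it by non-increasing $g$ [1, Proposition 1]. We fix one such ordering of $\Omega$ and write $G(S)$ for the value (1) of the set $S$ in this order.

The greedy algorithm of [1] makes, at each step, the most profitable insertion that respects the ordering. Each element has exactly one admissible position, so the algorithm produces

$$S^0=\varnothing,\qquad S^j=S^{j-1}+a_j,\qquad a_j\in\operatorname*{argmax}_{\sigma\notin S^{j-1}}G(S^{j-1}+\sigma).$$

Here $S+\sigma$ and $S-\sigma$ denote the addition and the removal of an element. Ties are broken arbitrarily. Given $1\le T\le|\Omega|$, let $O^T$ maximize $G$ among the sets of size $T$. We study the ratio $G(S^T)/G(O^T)$.

### 3.1. Running example

In the monitoring problem of [1], an experiment $\sigma$ rules out a set $\mathcal D_\sigma$ of events, and $g(\sigma)$ is the time from the experiment to the end of the horizon. With $F(S)=|\bigcup_{\sigma\in S}\mathcal D_\sigma|$, the value $G(S)$ is the monitoring cost saved.

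Suppose that the sets $\mathcal D_\sigma$ form a chain, as in [1, Example 1], and put $d(\sigma)=|\mathcal D_\sigma|$. Then

$$F(S)=\max_{\sigma\in S}d(\sigma). \tag{2}$$

We call $F$ **nested** if it has the form (2) for some $d:\Omega\to(0,\infty)$.

## 4. Preliminary results

We write $F(X\mid B)=F(X\cup B)-F(B)$ and $x_+=\max(x,0)$. A maximum over the empty set is $0$. For $t>0$, let

$$S_{[t]}=\{\sigma\in S: g(\sigma)>t\}.$$

Summation by parts in (1) gives the usual level-set formula for the Lovász extension [19]:

$$G(S)=\int_0^\infty F(S_{[t]})\,dt,\qquad G(\sigma\mid S)=\int_0^{g(\sigma)}F(\sigma\mid S_{[t]})\,dt. \tag{3}$$

Hence $G$ is a monotonic submodular set function. The second integrand is non-decreasing in $t$, because $S_{[t]}$ shrinks as $t$ grows.

We let the algorithm run until $\Omega$ is exhausted. Its gains $\gamma_j=G(a_j\mid S^{j-1})$ are non-negative and non-increasing. Put

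$$P(\lambda)=\sum_j(\gamma_j-\lambda)_+,\qquad\text{so that}\qquad G(S^T)=T\gamma_T+P(\gamma_T). \tag{4}$$

Submodularity gives $G(O^T)\le G(S^j)+T\gamma_{j+1}$ for $j<T$. Iterating as in [2], we obtain

$$G(O^T)-G(S^T)\le e^{-(T-m)/T}\big(G(O^T)-G(S^m)\big),\qquad 0\le m\le T. \tag{5}$$

For distinct $i,j\notin S$, define the **overlap**

$$I_{ij}(S)=F(i\mid S)-F(i\mid S+j).$$

It is non-negative and symmetric in $i$ and $j$.

**Definition 1.** A monotonic submodular function $F$ is a **gross substitutes** function if it satisfies the following conditions, which are equivalent [20, 21, 22].

- **(G1)** For all $X,Y\subseteq\Omega$ and $a\in Y\setminus X$, either $F(X)+F(Y)\le F(X+a)+F(Y-a)$, or there is $\sigma\in X\setminus Y$ such that $F(X)+F(Y)\le F(X+a-\sigma)+F(Y-a+\sigma)$.
- **(G2)** For every $S$ and all distinct $i,j,k\notin S$, the minimum of $I_{ij}(S)$, $I_{ik}(S)$, $I_{jk}(S)$ is attained at least twice.
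- **(G3)** For every $c\in\mathbb R^\Omega$, one maximizes $F(S)-\sum_{\sigma\in S}c_\sigma$ by starting from $\varnothing$ and adding an element of largest net gain for as long as that gain is positive.

On such a function, the greedy algorithm is optimal for every cardinality [22].

A family $\mathcal A$ of subsets of $\Omega$ is *laminar* if any two members are disjoint or one contains the other. Suppose that $\mathcal A$ is laminar and that each $h_A$ is concave and non-decreasing, with $h_A(0)=0$. Then

$$F(S)=\sum_{A\in\mathcal A}h_A(|S\cap A|) \tag{6}$$

is a gross substitutes function [23]. Nested functions have this form, with $\mathcal A$ the family of upper level sets of $d$.

## 5. Functions that tolerate every discount

The condition in the next theorem says that, once two elements overlap, further additions never change the difference between their marginal values.

**Theorem 1.** *Let $F$ be monotonic and submodular. Then $G$ is a gross substitutes function for every discount $g$ if and only if*

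$$I_{ij}(S)>0\ \Longrightarrow\ I_{ik}(S')=I_{jk}(S') \tag{7}$$

*for all $S\subseteq S'$ and all distinct $i,j,k\notin S'$. In that case, $G(S^T)=G(O^T)$ for every $g$ and $T$.*

**Proof.** By (3), the overlaps of $G$ are

$$I^G_{ij}(S)=\int_0^{\min\{g(i),g(j)\}}I_{ij}(S_{[t]})\,dt.$$

For necessity, suppose that $I_{ij}(S)>0$. Let $g=M>1$ on $S+i+j$ and $g=1$ elsewhere. The three overlaps of $G$ at $S'$ are

$$I_{ij}(S')+(M-1)I_{ij}(S),\qquad I_{ik}(S'),\qquad I_{jk}(S').$$

For large $M$, the first is strictly the largest. By (G2), the other two are equal.

For sufficiency, fix $g$, $S$ and distinct $i,j,k\notin S$ with $g(k)\le\min\{g(i),g(j)\}$. Put

$$\alpha(t)=I_{ij}(S_{[t]}),\qquad \beta(t)=I_{ik}(S_{[t]}),\qquad \eta(t)=I_{jk}(S_{[t]}).$$

By (7), if one of these functions is positive at $t$, then the other two agree on $(0,t]$.

Suppose first that $\beta=\eta$ on $(0,g(k))$. Wherever $\beta>0$ in this interval, we have $\alpha=\eta=\beta$. Hence $I^G_{ij}(S)\ge I^G_{ik}(S)=I^G_{jk}(S)$.

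Otherwise, after exchanging $i$ and $j$ if necessary, $\beta(t_0)>\eta(t_0)$ for some $t_0<g(k)$. Then $\alpha=\eta$ on $(0,t_0]$. Since $\beta(t_0)$ differs from both $\alpha(t_0)$ and $\eta(t_0)$, the functions $\alpha$ and $\eta$ vanish on $[t_0,\infty)$. Wherever $\eta>0$, we also have $\beta=\alpha=\eta$. Hence $I^G_{ik}(S)\ge I^G_{jk}(S)=I^G_{ij}(S)$.

In both cases, (G2) holds for $G$. □

**Example 1.** Take a matroid on $\Omega$ with rank function $r$, closure $\operatorname{cl}$ and nullity $\nu(S)=|S|-r(S)$. Let $h$ be convex and non-decreasing, with $h(0)=0$. Put

$$F(S)=\sum_{i\in S}w_i-h(\nu(S)),$$

where the weights $w_i$ are large enough to make $F$ monotonic. For $i\notin S$,

$$F(i\mid S)=w_i-\big[h(\nu(S)+1)-h(\nu(S))\big]\,\mathbb 1_{\,i\in\operatorname{cl}(S)},$$

so $F$ is submodular.

If $I_{ij}(S)>0$, then $i\in\operatorname{cl}(S+j)$ and, by symmetry, $j\in\operatorname{cl}(S+i)$. Every superset of $S$ therefore spans both elements or neither. Their marginal values always differ by $w_i-w_j$, and (7) follows. This family contains the matroid rank functions ($w_i=1$, $h(n)=n$) and the non-decreasing concave functions of $|S|$ ($r=0$).

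The running example already violates (7). If $d(i)<d(j)\le d(k)$, then $I_{ij}(\varnothing)>0$, while $I_{ik}(\varnothing)=d(i)$ and $I_{jk}(\varnothing)=d(j)$.

## 6. A guarantee for all gross substitutes functions

By (3), $G$ is a sum of gross substitutes functions, one for each level $t$. This alone cannot improve on $1-1/e$, since every coverage function is such a sum. We also use the fact that marginal values are monotone across levels. We compare the optimum at level $t$ with the greedy solution at level $t/4$, which turns a bound on an integral into a bound at each level.

We begin with a lemma about a single level.

**Lemma 1.** *Let $F$ be a gross substitutes function. Fix $Z\subseteq\Omega$ and prices $\pi_\sigma\ge0$ for $\sigma\in Z$, and put*

$$V(B)=\max_{X\subseteq Z}\Big[F(X\mid B)-\sum_{\sigma\in X}\pi_\sigma\Big].$$

*Then, for $a\notin B$,*

$$V(B)-V(B+a)\le\min\Big\{F(a\mid B),\ \max_{\sigma\in Z}\big(F(\sigma\mid B)-\pi_\sigma\big)_+\Big\}.$$

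**Proof.** Let $X$ attain $V(B)$. As the prices are non-negative, we may assume $X\cap B=\varnothing$. Monotonicity gives $F(X\mid B)\le F(a\mid B)+F(X\mid B+a)$, which proves the first bound.

For the second bound, we claim that either $F(X\mid B)\le F(X\mid B+a)$, or

$$F(X\mid B)\le F(\sigma\mid B)+F(X-\sigma\mid B+a)\quad\text{for some }\sigma\in X.$$

If $a\in X$, take $\sigma=a$. Otherwise, the claim is (G1) for the sets $B\cup X$ and $B+a$. Subtracting the prices of $X$ completes the proof. □

**Proposition 1.** *Let $F$ be a gross substitutes function, let $\lambda>0$, and let $m$ be the number of gains larger than $\lambda$. Then, for every $O\subseteq\Omega$,*

$$G(O)\le\lambda|O|+4P(\lambda)+\tfrac15\,G(S^m). \tag{8}$$

**Proof.** For $\sigma\in\Omega$ and $0<t<g(\sigma)$, put

$$r^j_\sigma(t)=F(\sigma\mid S^j_{[t]}).$$

This quantity is non-decreasing in $t$ and non-increasing in $j$. Integrals without limits below are over $(0,g(\sigma))$. By (3) and the greedy rule, $\int r_\sigma^{j-1}\le\gamma_j$ and $\int r^m_\sigma\le\lambda$.

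We first define the prices. Let $q\le m$ be the least index with $\int r^q_\sigma\le\lambda$. If $q=0$, put $\pi_\sigma=r^0_\sigma$. Otherwise, let $\pi_\sigma$ be the convex combination of $r_\sigma^{q-1}$ and $r_\sigma^q$ whose integral is $\lambda$.

In both cases, $\pi_\sigma$ is non-decreasing, $\pi_\sigma\ge r^m_\sigma$ and $\int\pi_\sigma\le\lambda$. Moreover,

$$\int(r^{j-1}_\sigma-\pi_\sigma)_+\le\gamma_j-\lambda,\qquad 1\le j\le m.$$

Indeed, if $j\le q$, then $r_\sigma^{j-1}\ge\pi_\sigma$ and $\int\pi_\sigma=\lambda$. If $j>q$, the integrand is zero.

For $t<g(\sigma)$, the integrand is at least $r_\sigma^{j-1}(t/4)-\pi_\sigma(t)$ throughout $[t/4,t]$. Therefore

$$r_\sigma^{j-1}(t/4)-\pi_\sigma(t)\le\frac{4(\gamma_j-\lambda)}{3t}. \tag{9}$$

Now fix $t>0$. We apply Lemma 1 with $Z=O_{[t]}$, the prices $\pi_\sigma(t)$, and the sets $B_j=S^j_{[t/4]}$. At the start,

$$V(B_0)\ge F(O_{[t]})-\sum_{\sigma\in O_{[t]}}\pi_\sigma(t).$$

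At the end, $F(\sigma\mid B_m)=r^m_\sigma(t/4)\le\pi_\sigma(t)$ for all $\sigma\in Z$, so $V(B_m)=0$ by submodularity. In between, $B_j=B_{j-1}+a_j$ if $t<4g(a_j)$, and $B_j=B_{j-1}$ otherwise. Summing the bounds of Lemma 1 and using (9), we get

$$F(O_{[t]})\le\sum_{\sigma\in O_{[t]}}\pi_\sigma(t)+\sum_{\substack{j\le m\\ t<4g(a_j)}}\min\Big\{r^{j-1}_{a_j}(t/4),\ \frac{4(\gamma_j-\lambda)}{3t}\Big\}.$$

Integrate over $t$. The left side gives $G(O)$, and the first sum gives at most $\lambda|O|$.

In the $j$-th minimum, use the first entry for $t<4e^{-3}g(a_j)$ and the second entry on the rest of the range. The function $r^{j-1}_{a_j}$ is non-decreasing and has integral $\gamma_j$. The $j$-th term therefore contributes at most

$$4\int_0^{e^{-3}g(a_j)}r^{j-1}_{a_j}(u)\,du+\tfrac43(\gamma_j-\lambda)\ln(e^3)\le4e^{-3}\gamma_j+4(\gamma_j-\lambda).$$

Since $e^3>20$, summing over $j\le m$ gives (8). □

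**Theorem 2.** *If $F$ is a gross substitutes function, then, for every $g$ and $T$,*

$$G(S^T)\ge\Big(1-\tfrac{16}{21}e^{-3/4}\Big)G(O^T)\ge0.64\,G(O^T).$$

**Proof.** We may assume $G(O^T)=1$. Take $\lambda=4/(5T)$ in Proposition 1. If $m\ge T$, then $G(S^T)\ge T\lambda=4/5$.

Otherwise, put $w=1-G(S^m)\ge0$. Since $P(\lambda)=1-w-m\lambda$, inequality (8) for $O=O^T$ rearranges to

$$\frac mT\le\frac{20-21w}{16}.$$

By (5),

$$1-G(S^T)\le w\,e^{m/T-1}\le e^{1/4}\,w\,e^{-21w/16}\le\tfrac{16}{21}e^{-3/4}<0.36.\qquad\square$$

**Example 2.** The constant in Theorem 2 cannot exceed $5/6$. Let $\Omega=\{a,b,o_1,o_2,o_3,o_4\}$. Let $F(S)$ be the total weight of the following sets that meet $S$.

| Set | $\Omega$ | $\{a,o_1,o_2\}$ | $\{a,o_2\}$ | $\{b,o_4\}$ | $\{o_1\}$ | $\{o_2\}$ | $\{o_3\}$ | $\{o_4\}$ |
|---|---|---|---|---|---|---|---|---|
| Weight | 8 | 4 | 6 | 4 | 6 | 9 | 4 | 6 |

The family is laminar, so $F$ has the form (6). Let

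$$g(o_2)=4,\qquad g(a)=g(o_1)=g(o_4)=6,\qquad g(b)=g(o_3)=9.$$

Every singleton has value $108$, so the algorithm may start with $a$. The gains of $b,o_3,o_4$ are then $60$, and those of $o_1,o_2$ are $36$. It may thus continue with $b$, after which all gains are $36$. Hence $G(S^4)=240$, whereas $G(\{o_1,o_2,o_3,o_4\})=288$.

## 7. A detailed analysis of nested experiments

We return to the running example. Throughout this section,

$$\kappa=\frac1{\sqrt2},\qquad\rho=\frac{1+\kappa}2=\frac{2+\sqrt2}4,\qquad\delta=1-\rho.$$

These constants satisfy $\rho-\delta=2\sqrt{\rho\delta}=\kappa$.

**Theorem 3.** *If $F$ is nested, then, for every $g$ and $T$,*

$$G(S^T)\ge\frac{2+\sqrt2}4\,G(O^T).$$

*For every even $T$, the constant is best possible, however ties are broken.*

The first greedy choice splits the instance into two independent parts, which suggests an induction. The desired inequality is not strong enough to serve as the induction hypothesis. We strengthen it by a credit at each end of the competing solution.

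### 7.1. Splitting an instance

Identify $\sigma$ with the point $(x_\sigma,y_\sigma)=(d(\sigma),g(\sigma))$ and with the rectangle $[0,x_\sigma]\times[0,y_\sigma]$. Write $v(\sigma)=x_\sigma y_\sigma$ for its area. By (3), $G(S)$ is the area of the union of the rectangles in $S$.

A **staircase** is a set $\{o_1,\dots,o_k\}$ along which $x$ strictly increases and $y$ strictly decreases. Its **ends** are $o_1$ and $o_k$. Every set contains a staircase of the same value.

Let $a_1=(X,Y)$ be the first greedy choice and put $\gamma=XY$. No rectangle has area larger than $\gamma$, so $\Omega$ is partitioned into three classes:

- $\Omega^U$ consists of the points with $y>Y$, which must have $x<X$;
- $\Omega^R$ consists of the points with $x>X$, which must have $y<Y$;
- $\Omega^0$ consists of the rectangles contained in $a_1$.

The *upper instance* consists of the points $(x,y-Y)$ for $(x,y)\in\Omega^U$. The *right instance* consists of the points $(x-X,y)$ for $(x,y)\in\Omega^R$. Superscripts $U$ and $R$ refer to these instances, and $v'(\sigma)\le v(\sigma)$ denotes the area of $\sigma$ in them. For every $S$,

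$$G(S+a_1)=\gamma+G^U(S\cap\Omega^U)+G^R(S\cap\Omega^R). \tag{10}$$

Hence the greedy choices in $\Omega^U$ form a greedy run of the upper instance, with the same gains. The same holds for $\Omega^R$. All later choices in $\Omega^0$ have gain zero.

### 7.2. The credit functions

For $a\ge0$, define

$$\varphi(a)=\begin{cases}1-\rho a,&a\le1,\\ (\rho-\kappa\sqrt a)_+,&a\ge1,\end{cases}\qquad\qquad\psi(a)=1-\rho\min\{a,1\}.$$

The function $\varphi$ is continuous, non-negative, non-increasing and convex, and all its slopes are at least $-\rho$. In particular,

$$1-\rho a\le\varphi(a)\le\psi(a)\ \text{ for }a\ge0,\qquad\varphi(a)\le\varphi(1)=\delta\ \text{ for }a\ge1. \tag{11}$$

Given $\gamma\ge1$, we also define on $[0,\gamma]$ the function

$$\chi(z)=\begin{cases}1-\rho z-\varphi(\gamma),&z\le1,\\ \delta-\varphi(\gamma+1-z),&z\ge1.\end{cases}$$

As a function of $a$, the difference $\psi(a)-\varphi(a+\gamma-z)$ is non-increasing on $[0,1]$ and non-decreasing afterwards. Its minimum on $[0,z]$ is thus attained at $\min\{z,1\}$, which gives

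$$\psi(a)-\varphi(a+\gamma-z)\ge\chi(z),\qquad0\le a\le z\le\gamma. \tag{12}$$

**Lemma 2.** *Let $\gamma\ge1$ and $z_1,z_2\in[0,\gamma]$. Let each of $s_1,s_2$ be one of the functions $\varphi,\chi$. Then*

$$E:=s_1(z_1)+s_2(z_2)+\delta\gamma+\frac{\rho z_1z_2}{\gamma}-1\ge0.$$

**Proof.** Suppose first that $s_1=s_2=\varphi$. By the arithmetic–geometric mean inequality, it suffices to show

$$\varphi(z_1)+\varphi(z_2)+\kappa\sqrt{z_1z_2}-1\ge0.$$

The left side is concave in $\sqrt{z_1}$ on $[0,1]$, and likewise in $\sqrt{z_2}$. We may therefore assume that each variable is zero or at least $1$. If one is zero, the claim follows from $\varphi(0)=1$. Otherwise, the left side is at least $\kappa(\sqrt{z_1}-1)(\sqrt{z_2}-1)\ge0$.

By symmetry, it remains to treat $s_1=\chi$. This function is concave on each of $[0,1]$ and $[1,\gamma]$, and

$$\chi(0)=1-\varphi(\gamma),\qquad\chi(1)=\delta-\varphi(\gamma),\qquad\chi(\gamma)=0.$$

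Hence $\chi\ge0$, and we only need to check $z_1\in\{0,\gamma,1\}$.

*Case $z_1=0$.* Here $E\ge\delta\gamma-\varphi(\gamma)\ge0$ by (11).

*Case $z_1=\gamma$.* Since the slopes of $\varphi$ are at least $-\rho$, both choices of $s_2$ satisfy $s_2(z_2)\ge1-\rho z_2-\varphi(\gamma)$. Again $E\ge\delta\gamma-\varphi(\gamma)\ge0$.

*Case $z_1=1$.* If $s_2=\chi$, the same reduction applied to $z_2$ lets us assume $z_2=1$. If $\varphi(\gamma)=0$, then $\chi(1)=\varphi(1)$ and the first part of the proof applies.

So let $\varphi(\gamma)>0$, which implies $\gamma<2\rho^2<2$. The function $\varphi(z)+\rho z/\gamma$ is non-increasing on $[0,1]$, and its slope afterwards is at least $(\rho-\kappa)/2>0$. It is therefore smallest at $z=1$, where $\varphi(1)\ge\chi(1)$.

For either choice of $s_2$, writing $w=\sqrt\gamma$, we obtain

$$E\ge2\chi(1)+\delta\gamma+\frac\rho\gamma-1=2\kappa(w-1)+\delta w^2+\frac\rho{w^2}-1.$$

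The last expression is convex in $w$. At $w=1$, its value is $0$ and its derivative is $2(\kappa+\delta-\rho)=0$. It is therefore non-negative. □

### 7.3. The induction

For a nested instance and a greedy run on it, define

$$\Phi(O)=|O|+P(1)-\rho\,G(O).$$

Note that $\Phi(\varnothing)=P(1)\ge0$.

**Proposition 2.** *Every non-empty staircase $O=\{o_1,\dots,o_k\}$ satisfies*

$$\Phi(O)\ge\begin{cases}\psi(v(o_1)),&k=1,\\ \varphi(v(o_1))+\varphi(v(o_k)),&k\ge2.\end{cases}$$

*In particular, $\Phi(O)\ge\varphi(v(o))\ge0$ for either end $o$.*

**Proof.** We use induction on $|\Omega|+|O|$. If $k=1$ and $v=v(o_1)$, then $P(1)\ge(v-1)_+$. Hence $\Phi(O)\ge\max\{1,v\}-\rho v\ge\psi(v)$.

Let $k\ge2$. If an end $o$ has $v(o)\le1$, then

$$\Phi(O)\ge\Phi(O-o)+1-\rho v(o)=\Phi(O-o)+\varphi(v(o)).$$

The other end of $O$ is an end of $O-o$, so the claim follows by induction.

We may thus assume that both ends have area larger than $1$. Then $\gamma>1$, and each end requires a credit of at most $\delta$.

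Split the instance as in Section 7.1. The staircase divides into consecutive, possibly empty, blocks $O^U,O^0,O^R$, in this order. Write $\Phi^U$ and $\Phi^R$ for the values of $\Phi$ at $O^U$ and $O^R$ in the two smaller instances. The induction hypothesis applies to them, and both are non-negative.

Let $C\le\gamma$ be the area of the part of $a_1$ covered by $O$. Then $G(O)=C+G^U(O^U)+G^R(O^R)$. By (10), we also have $P(1)=\gamma-1+P^U(1)+P^R(1)$. Therefore

$$\Phi(O)=\Phi^U+\Phi^R+|O^0|+\gamma-1-\rho C. \tag{13}$$

*Case 1: $O^0\ne\varnothing$.* By (13),

$$\Phi(O)\ge\Phi^U+\Phi^R+(|O^0|-1)+\delta.$$

If $o_1\notin O^0$, then $o_1$ is an end of $O^U$, and $\Phi^U\ge\varphi(v'(o_1))\ge\varphi(v(o_1))$. In the same way, $\Phi^R$ provides the credit of $o_k$ if $o_k\notin O^0$. If exactly one end lies in $O^0$, the term $\delta$ provides its credit. If both do, then $|O^0|-1\ge1$ provides the second credit.

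*Case 2: $O=O^R$ or $O=O^U$.* The two situations are symmetric, so let $O=O^R$. Then $C=v(o_1)-v'(o_1)$. By (13), the induction hypothesis and (11),

$$\begin{aligned}\Phi(O)&\ge\varphi(v'(o_1))+\varphi(v'(o_k))+\gamma-1-\rho v(o_1)+\rho v'(o_1)\\&\ge\varphi(v(o_k))+\gamma-\rho v(o_1).\end{aligned}$$

The claim follows because $\gamma-\rho v(o_1)\ge\delta\gamma\ge\varphi(v(o_1))$.

*Case 3: $O^0=\varnothing$, and $O^U$ and $O^R$ are both non-empty.* Let $\sigma$ be the last element of $O^U$ and $\tau$ the first element of $O^R$. Put

$$z_1=(X-x_\sigma)Y,\qquad z_2=X(Y-y_\tau).$$

The uncovered part of $a_1$ is a rectangle of area $(X-x_\sigma)(Y-y_\tau)=z_1z_2/\gamma$. Thus (13) becomes

$$\Phi(O)=\Phi^U+\Phi^R+\delta\gamma+\frac{\rho z_1z_2}\gamma-1. \tag{14}$$

We have $v(\sigma)=v'(\sigma)+\gamma-z_1$. The greedy rule gives $v(\sigma)\le\gamma$, so $v'(\sigma)\le z_1$.

If $|O^U|\ge2$, then $o_1$ and $\sigma$ are the two ends of $O^U$, and

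$$\Phi^U-\varphi(v(o_1))\ge\varphi(v'(\sigma))\ge\varphi(z_1).$$

If $|O^U|=1$, then $\sigma=o_1$, and (12) gives

$$\Phi^U-\varphi(v(o_1))\ge\psi(v'(\sigma))-\varphi(v'(\sigma)+\gamma-z_1)\ge\chi(z_1).$$

Symmetrically, $\Phi^R-\varphi(v(o_k))$ is at least $\varphi(z_2)$ or at least $\chi(z_2)$. Substituting into (14) and applying Lemma 2 completes the proof. □

**Proof of Theorem 3.** If $\gamma_T=0$, then $G(S^T)=G(\Omega)$ and the solution is optimal. Otherwise, rescale $g$ so that $\gamma_T=1$. Let $O\subseteq O^T$ be a staircase with the same value as $O^T$. By (4) and Proposition 2,

$$G(S^T)=T+P(1)\ge|O|+P(1)\ge\rho\,G(O^T).$$

For tightness, let $u=2-\sqrt2$ and $\varepsilon>0$, and consider the three points

$$(u,1/u),\qquad(1+\varepsilon,1),\qquad(1/u,u).$$

Each outer point has area $1$, and together they have value $2-u^2$. Once the middle point is chosen, each outer point has gain at most $1-u$.

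For $T=2q$, take $q$ copies of this triple, and transform the $i$-th copy by $(x,y)\mapsto(M^ix,M^{-i}y)$. This preserves areas within each copy. As $M\to\infty$, the intersections between different copies have vanishing area.

For large $M$, the algorithm must therefore choose the $q$ middle points first. Hence $G(S^T)\le q(2-u+\varepsilon)$, while the outer points give $G(O^T)\ge q(2-u^2)-o(1)$. Letting $M\to\infty$ and then $\varepsilon\to0$, the resulting upper bound on the ratio tends to

$$\frac{2-u}{2-u^2}=\frac{2+\sqrt2}4.\qquad\square$$

**Remark 1.** Theorem 3 also holds when $F$ is a sum of nested functions on disjoint groups of experiments. A greedy run restricts to a greedy run on each group, and the inequalities $\Phi\ge0$ can be added.

## 8. Applicative domains

**Monitoring.** Theorem 3 applies to the running example and, by Remark 1, to several separate rivers that share one budget. Now consider a river with tributaries, where an observation clears all checkpoints downstream of it. The sets of experiments that clear the individual checkpoints form a laminar family. Thus $F$ has the form (6), and Theorem 2 applies. Example 2 is of this type, so branching strictly increases the worst-case loss.

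**Detection.** Suppose that each experiment succeeds when one common random quantity exceeds its own threshold. The success events then form a chain, and the detection probability $F$ of [1, Section 7.1] is nested. Theorem 3 applies to the expected time saved.

**Search-and-tracking.** Suppose that all search patterns in [1, Section 7.2] have the same detection probability $p$. Each route contributes a multiple of $1-(1-p)^{|S\cap A|}$, where $A$ is the set of patterns that see it. Theorem 2 applies whenever these sets form a laminar family.

**Multiobjective optimization.** By Section 7.1, Theorem 3 gives the exact worst-case ratio of incremental greedy hypervolume subset selection with two objectives.

## 9. Conclusions

We have separated the loss caused by the discount from the loss already present in submodular maximization. The gross substitutes property survives every discount exactly under condition (7). When the property does not survive, greedy insertion still beats $1-1/e$ by an absolute constant. For nested experiments, its worst-case ratio is $(2+\sqrt2)/4$.

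Two questions remain open. The first is the exact ratio for all gross substitutes functions, which lies between $0.64$ and $5/6$. The second is to characterize the functions for which the algorithm is optimal under every discount when only the length is constrained. Condition (7) is sufficient for this. It is not necessary, as independent trials with unequal success probabilities show [8].
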